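# The Asymptotic Cost of Sum and Range Preservation in Convex Penalized Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

The nearly-isotonic graph fused lasso keeps the sum of its base estimator and stays within its range, although neither constraint is imposed. We ask how much accuracy a convex penalty must give up to have this property. The signal has $s$ components, the base estimator has a standard Gaussian limit, and risk means the second moment of the limiting distribution. We show that every sum-preserving convex penalty can be replaced by one that also preserves the range and whose risk, at every signal, is at most five times the original risk plus $O(\log s\log\log s)$. If only the lower end of the range has to be preserved, which suffices for probability vectors, the additive term is $O(\log s)$. Both kinds of loss are unavoidable: the additive term must be at least of order $\log s$, and the factor five cannot be lowered to one. The new penalties are shown to exist; we give no efficient algorithm for them.

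**Keywords:** constrained inference, fused lasso, nearly-isotonic regression, maximum principle, convex penalty.

## 1 Introduction

A smoothed histogram should still be a probability vector, and a denoised image should keep its total intensity without acquiring new extreme values. Some penalized estimators meet these requirements automatically. This paper determines, up to constants and in one case an iterated logarithm, what that convenience costs.

Let $\mathring\beta\in\mathbb R^s$, $s\ge2$, be an unknown signal, and let the base estimator $\hat\beta_n$ satisfy
$$n^q(\hat\beta_n-\mathring\beta)\xrightarrow{d}\psi,\qquad q>0. \tag{1}$$
A *penalty* is a lower semicontinuous convex function $P:\mathbb R^s\to(-\infty,\infty]$ that is not identically infinite. It defines the estimator
$$\hat\beta_n^*=\operatorname{prox}_{\lambda_nP}(\hat\beta_n)=\arg\min_\beta\ \tfrac12\|\hat\beta_n-\beta\|^2+\lambda_nP(\beta). \tag{2}$$

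We write $x\wedge t$ and $x\vee t$ for the componentwise minimum and maximum of a vector and a number, and $x_+=x\vee0$. Further, $H=\{x:\sum_i x_i=0\}$, $\Pi$ is the orthogonal projection onto $H$, and $h_s=\sum_{m\le s}1/m$. The vector $Z$ is standard Gaussian in $\mathbb R^s$, and $\gamma$ is the standard Gaussian measure on $H$.

For a directed acyclic graph with edge set $E$, the fused nearly-isotonic penalty is
$$\lambda^F\sum_{(i,j)\in E}|\beta_i-\beta_j|+\lambda^{NI}\sum_{(i,j)\in E}(\beta_i-\beta_j)_+ . \tag{3}$$
The first term goes back to Rudin et al. (1992) and Tibshirani et al. (2005), and the second to Tibshirani et al. (2011). Their combination on graphs is studied in Pastukhov (2024), and pointwise formulas for the fit are given by Chatterjee and Ghoshal (2026).

Pastukhov (2025, Theorem 1) proved that, for the penalty (3) and all values of the parameters,
$$\sum_i\hat\beta^*_{n,i}=\sum_i\hat\beta_{n,i},\qquad \min\hat\beta_n^*\ge\min\hat\beta_n,\qquad \max\hat\beta_n^*\le\max\hat\beta_n. \tag{4}$$
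He deduced that probability vectors are mapped to probability vectors, and he studied the limiting distribution of the estimator.

Penalties designed for smoother signals often violate (4). Burger et al. (2019) exhibit overshoot for second-order total variation and for total generalized variation. A linear smoother stays in the range only if its weights are nonnegative, and this limits its order of approximation to two (Korovkin, 1960). One might therefore expect (4) to be a severe restriction on a convex penalty. We show that, in terms of asymptotic risk, it costs only a constant factor and a nearly logarithmic additive term.

Our measure of risk is the one used by Oymak and Hassibi (2016) and Amelunxen et al. (2014). The search for a best convex penalty was formalized by Traonmilin et al. (2024), for noiseless recovery and without constraints such as (4). We know of no earlier comparison between penalties that satisfy (4) and general convex penalties.

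## 2 Statement of the problem

We consider three nested classes of penalties. In each case the stated relations must hold for every data vector and every $\lambda_n>0$:

- $\mathcal P_{\rm sum}$: the first relation in (4);
- $\mathcal P_{\rm pos}$: the first two relations;
- $\mathcal P_{\rm range}$: all three relations.

Penalties in $\mathcal P_{\rm pos}$ map probability vectors to probability vectors. One can of course add (4) to any problem as explicit, data-dependent constraints. Our question concerns penalties that make these constraints redundant.

For a closed convex set $A$ and a penalty $P$, put
$$\delta(A)=\mathbb E\operatorname{dist}^2(Z,A),\qquad \delta_P(\theta)=\delta(\partial P(\theta)),$$
with $\delta(\emptyset)=\infty$. If $\psi=\sigma Z$ and $\lambda_n=\sigma n^{-q}$, then $\sigma^2\delta_P(\mathring\beta)$ is the second moment of the limiting distribution of (2); see Lemma 2. We call $\delta_P$ the *asymptotic risk*. Any other tuning constant can be absorbed into $P$.

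The problem is the following. Given $Q\in\mathcal P_{\rm sum}$, how close to $\delta_Q$ can $\delta_P$ be, simultaneously at all signals, if $P$ must belong to $\mathcal P_{\rm pos}$ or $\mathcal P_{\rm range}$? Two examples show what is at stake.

In the first example the signal is an increasing linear function on a chain. The penalty (3) is differentiable at every signal with distinct components, so its asymptotic risk is at least $s$, the risk of the base estimator. Let $Q$ be zero on linear functions and infinite elsewhere. Its risk is $2$, but it violates (4): the data $(0,0,1)$ give the fit $(-1/6,1/3,5/6)$. We shall see that the best risk in $\mathcal P_{\rm pos}$, uniformly over linear signals, is of exact order $\log s$.

In the second example the signal is a smooth bivariate probability mass function, and the base estimator is the histogram. A polynomial fit or a trend filter uses the smoothness but may return negative probabilities. Our results provide a convex penalty that always returns a probability vector and has a comparable risk bound.

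## 3 Asymptotic risk of the estimator

We begin with two standard facts, proved here for completeness. The first is the invariance criterion of nonlinear semigroup theory (Brézis, 1973, Chapter IV).

**Lemma 1.** *A penalty belongs to $\mathcal P_{\rm sum}$ if and only if it is invariant under adding constant vectors. It belongs to $\mathcal P_{\rm pos}$ if and only if, in addition, $P(\beta\vee t)\le P(\beta)$ for all $\beta,t$. It belongs to $\mathcal P_{\rm range}$ if and only if, furthermore, $P(\beta\wedge t)\le P(\beta)$ for all $\beta,t$.*

**Proof of Lemma 1.** The residuals in (2) are exactly the positive multiples of subgradients of $P$. All subgradients lie in $H$ if and only if $P$ is invariant under adding constants.

Suppose that $P(\beta\vee t)\le P(\beta)$ always holds, and take $t=\min\hat\beta_n$. Replacing $\beta$ by $\beta\vee t$ increases neither term of (2), so the unique minimizer is at least $t$.

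Conversely, let $P\in\mathcal P_{\rm pos}$ and $P(\beta)<\infty$. Put $g=\beta\vee t$ and $g_\lambda=\operatorname{prox}_{\lambda P}(g)$. Since $g_\lambda\ge t$, we have $\langle g-g_\lambda,\beta-g\rangle\ge0$. Hence
$$P(\beta)\ge P(g_\lambda)+\lambda^{-1}\langle g-g_\lambda,\beta-g_\lambda\rangle\ge P(g_\lambda)+\lambda^{-1}\|g-g_\lambda\|^2.$$
As $P$ has an affine minorant, $g_\lambda\to g$ when $\lambda\to0$. Lower semicontinuity gives $P(g)\le P(\beta)$. The upper end of the range is symmetric. $\square$

The second fact is a limit theorem of the type of Knight and Fu (2000). For the criterion (2) the nondegenerate scaling is $\lambda_n\asymp n^{-q}$. (Theorem 3 of Pastukhov (2025) is printed with $\lambda_n/n^q\to\lambda_0$.)

**Lemma 2.** *Assume (1), $\lambda_n=\sigma n^{-q}$ with $\sigma>0$, and $\partial P(\mathring\beta)\ne\emptyset$. Then $n^q(\hat\beta_n^*-\mathring\beta)$ converges in distribution to $\psi$ minus its projection onto $\sigma\partial P(\mathring\beta)$.*

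**Proof of Lemma 2.** Let $f=\operatorname{prox}_{\lambda P}(y)$ and $r\in\lambda\partial P(\theta)$. Monotonicity of $\partial P$ gives $\langle y-f-r,f-\theta\rangle\ge0$. Therefore, for every $\beta$,
$$\|f-\beta\|^2-\|\theta-\beta\|^2=2\langle f-\beta,f-\theta\rangle-\|f-\theta\|^2\le\|y-\beta-r\|^2. \tag{5}$$
Put $x_n=n^q(\hat\beta_n-\mathring\beta)$ and $u_n=n^q(\hat\beta_n^*-\mathring\beta)$. Then $x_n-u_n\in\sigma\partial P(\mathring\beta+n^{-q}u_n)$, and (5) gives $\|u_n\|\le\operatorname{dist}(x_n,\sigma\partial P(\mathring\beta))$.

The graph of $\partial P$ is closed. So, if $x_n\to x$, every limit point $u$ of $u_n$ makes $x-u$ the nearest point of $\sigma\partial P(\mathring\beta)$ to $x$. The extended continuous mapping theorem completes the proof. $\square$

Our main result extends (4) from the penalty (3) to a substitute for every sum-preserving penalty.

**Theorem 3.** *For every $Q\in\mathcal P_{\rm sum}$ and each of the classes $\mathcal P_{\rm pos}$ and $\mathcal P_{\rm range}$, there is a finite Lipschitz penalty $P$ in that class such that*
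$$\delta_P(\theta)\le5\,\delta_Q(\theta)+\ell_s\qquad\text{for all }\theta\in\mathbb R^s,$$
*where*
$$\ell_s=\begin{cases}10\log s+21&\text{for }\mathcal P_{\rm pos},\\ 60\,h_s\log\big(4\log_2(2s)\big)&\text{for }\mathcal P_{\rm range}.\end{cases}$$
*If $Q$ is positively homogeneous, $P$ can be chosen positively homogeneous.*

The idea is to prescribe values at finitely many signals and take the largest Lipschitz convex function below them that satisfies Lemma 1. Lemma 5 shows that the subdifferentials at these signals, after small translations, still cover a set of substantial Gaussian measure. Lemma 4 turns this into a comparison with $Q$ at one of the signals. A fixed point argument then gives the comparison at all of them.

For $A\subset H$, put $\delta_0(A)=\int\operatorname{dist}^2(z,A)\,d\gamma(z)$, so that $\delta(A)=1+\delta_0(A)$.

The next inequality is proved by the transport method of McCann (1997); see also Cordero-Erausquin (2002). For $A=H$ it is a weak form of a consequence of Talagrand's (1996) inequality. Its usefulness here is that $A$ may have measure zero.

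**Lemma 4.** *Let $A\subset H$ be nonempty, closed and convex. Let $C\subset H$ be compact and convex, with $\gamma(C)>0$. Then*
$$\log\gamma\big(\tfrac12C+A\big)\ge\log\gamma(C)+\tfrac14\delta_0(C)-\tfrac98\delta_0(A).$$

**Proof of Lemma 4.** First, for symmetric operators $M\succ0$ and $0\preceq J\preceq I$ on $H$,
$$\log\det\frac{M+J}2-\log\det M\ge\tfrac12\operatorname{tr}(I-M)-\big(\tfrac12+\log2\big)\operatorname{tr}(I-J). \tag{6}$$
The left side is concave in $J$, the right side is affine in $J$, and $J$ is a convex combination of orthogonal projections. So we may assume that $J$ is a projection, with a kernel of dimension $k$.

Let $B$ be the compression of $M^{-1}$ to the range of $J$. The left side of (6) equals
$$-k\log2+\log\det\frac{I+B}2\ \ge\ -k\log2+\tfrac12\log\det B\ \ge\ -k\log2+\tfrac12\operatorname{tr}(I-B^{-1}).$$
Since $B^{-1}$ is a Schur complement in $M$, we have $\operatorname{tr}B^{-1}\le\operatorname{tr}M$. Thus $\operatorname{tr}(I-B^{-1})\ge\operatorname{tr}(I-M)-k$, which proves (6).

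Second, let $\varphi$ be the density of $\gamma$. There is a gradient $T$ of a convex function that transports $\gamma$ to $\gamma(\cdot\mid C)$ (Brenier, 1991). Because $C$ is convex, $T$ is 1-Lipschitz (Caffarelli, 2000). Its derivative $M$ satisfies, almost everywhere (McCann, 1997),
$$\varphi(T(x))\det M(x)=\gamma(C)\varphi(x).$$
Let $U$ be the metric projection onto $2A$. Its derivative $J$ is symmetric, with $0\preceq J\preceq I$ almost everywhere.

The map $F=(T+U)/2$ is a Lipschitz gradient of a convex function, with values in $\frac12C+A$. Its fibres are convex, so it is injective on the set of full measure where its derivative is nonsingular. The area formula and Jensen's inequality give, for $x\sim\gamma$,
$$\log\frac{\gamma(\frac12C+A)}{\gamma(C)}\ge\mathbb E\Big[\tfrac12\|T\|^2-\tfrac12\|F\|^2+\log\det\frac{M+J}2-\log\det M\Big]. \tag{7}$$

Third, put $a=x-T(x)$ and $u=x-U(x)$. Then
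$$\tfrac12\|T\|^2-\tfrac12\|F\|^2=\tfrac12\langle x,u-a\rangle+\tfrac12\|a\|^2-\tfrac18\|a+u\|^2.$$
Gaussian integration by parts gives $\mathbb E\langle x,a\rangle=\mathbb E\operatorname{tr}(I-M)$ and $\mathbb E\langle x,u\rangle=\mathbb E\operatorname{tr}(I-J)\ge0$. By (6) and $\log2<3/4$, the right side of (7) is at least
$$\tfrac14\mathbb E\|a\|^2-\mathbb E\big[\tfrac14\|u\|^2+\tfrac34\langle x,u\rangle\big].$$
Here $\|a\|\ge\operatorname{dist}(x,C)$.

Finally, let $x_A$ be the nearest point of $A$ to $x$, and put $d=\|x-x_A\|$. The projection inequality $\langle u,2x_A-U(x)\rangle\le0$ gives $\langle x,u\rangle+\|u\|^2\le2d\|u\|$. Hence
$$\tfrac14\|u\|^2+\tfrac34\langle x,u\rangle\le\tfrac32d\|u\|-\tfrac12\|u\|^2\le\tfrac98d^2,$$
and the lemma follows. $\square$

We now describe the closure required by Lemma 1. For $f\in H$:

- a *lower cut* of $f$ is a vector $\Pi(f\vee t)$ with $\min f<t\le\max f$;
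- an *upper cut* of $f$ is a vector $\Pi(f\wedge t)$ with $\min f\le t<\max f$.

For $\mathcal P_{\rm pos}$ we allow lower cuts only. For $\mathcal P_{\rm range}$ we allow both kinds.

Fix distinct $\theta_1,\dots,\theta_N\in H$ and $c\in\mathbb R^N$. A *derivation* is a finite list of pairs in $H\times\mathbb R$ that starts with the *initial pairs* $(\theta_i,c_i)$. Every later entry is either a convex combination of two earlier entries, or a pair $(g,b)$ where $(f,b)$ is an earlier entry and $g$ is an allowed cut of $f$. Let $\mathcal E_c$ be the set of all pairs that occur in derivations. It is convex and closed under the allowed cuts.

With $j_s=\lfloor\log_2s\rfloor+1$, define
$$(p,\omega^2)=\begin{cases}\big(1/(4s^2),\ 1\big)&\text{for }\mathcal P_{\rm pos},\\ \big(1/2,\ \tfrac{16}3h_s\log(4j_s)\big)&\text{for }\mathcal P_{\rm range}.\end{cases}$$

**Lemma 5.** *There are closed convex sets $A_i\subset H$ and vectors $w_i\in H$ with $\|w_i\|\le\omega$ such that:*

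1. *$\gamma(A_1\cup\dots\cup A_N)\ge p$;*
2. *$\langle z-z',\theta_i-\theta_j\rangle\ge0$ for $z\in A_i$ and $z'\in A_j$;*
3. *$b\ge c_i+\langle z+w_i,g-\theta_i\rangle$ for $z\in A_i$ and $(g,b)\in\mathcal E_c$.*

Derivations resemble deep ReLU networks, for which layer-by-layer complexity bounds grow with the depth (Golowich et al., 2018). The proof below treats all layers at once, by a monotone shift of the Gaussian measure. For such shifts in general, see Üstünel and Zakai (2000).

**Proof of Lemma 5.** First, we choose an auxiliary convex function $W$, invariant under adding constants, whose subgradients have norm at most $\omega$.

For $\mathcal P_{\rm pos}$, take $W(f)=s^{-1}\sum_if_i-\min f$.

For $\mathcal P_{\rm range}$, put $\mu^2=\frac83\log(4j_s)$ and $\phi(m)=\mu\sqrt{\min(m,s-m)}$. Take the Lovász extension (see Bach, 2013)
$$W(f)=\int_{\mathbb R}\phi\big(\#\{i:f_i>t\}\big)\,dt .$$
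As $\phi$ is concave, $W(f)$ is the largest inner product of $f$ with a permutation of the vector $(\phi(m)-\phi(m-1))_{m=1}^s$. This vector has squared norm at most $2\mu^2h_s=\omega^2$. Also $W(-f)=W(f)$.

Let $g=\Pi(f\vee t)$ be a lower cut. Write $(t-f)_+=\alpha v$, with $\alpha>0$ and $v$ a probability vector, and put $e=\Pi v$. Then $g=f+\alpha e$, and $v$ is supported on the components where $g$ is minimal. Some component of $v$ is zero, so $1/s\le\|e\|\le1$. Moreover,
$$W(f)-W(g)\ge\begin{cases}\alpha\|e\|^2&\text{for }\mathcal P_{\rm pos},\\ \alpha\mu\|e\|&\text{for }\mathcal P_{\rm range}.\end{cases} \tag{8}$$
In the first case the difference equals $\alpha(\max v-1/s)$, which is at least $\alpha(\|v\|^2-1/s)$. In the second case it equals $\int_{-\infty}^t\phi(\#\{i:f_i\le t'\})\,dt'$. The bound then follows from $\alpha e=\int_{-\infty}^t\Pi 1_{\{f\le t'\}}\,dt'$ and $\mu\|\Pi1_S\|\le\phi(|S|)$.

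Second, define the *score* of a pair $(g,b)$ at $z\in H$ as $\langle z,g\rangle+W(g)-b$. Let $A_i$ be the set of $z$ at which no pair of $\mathcal E_c$ has a higher score than $(\theta_i,c_i)$. Take $w_i\in\partial W(\theta_i)$. Statements 2 and 3 follow directly.

Third, fix one derivation. Let $B$ be the set of $z$ at which the highest score in the derivation is attained by an entry obtained by a lower cut. List these entries as $(g_a,b_a)$, with the associated vectors $v_a,e_a$. If several have the same $g_a$, keep one with the smallest $b_a$.

Let $D_a$ be the set where entry $a$ has a strictly higher score than the other listed entries. If the list is nonempty, these sets partition $H$ up to a null set. At $z\in B\cap D_a$, entry $a$ scores at least as much as the entry from which it was cut. So (8) gives
$$\langle z,e_a\rangle\ge\|e_a\|^2\quad\text{for }\mathcal P_{\rm pos},\qquad \langle z,e_a\rangle\ge\mu\|e_a\|\quad\text{for }\mathcal P_{\rm range}. \tag{9}$$

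For $a\ne a'$, $z\in D_a$ and $z'\in D_{a'}$, we have $\langle z-z',g_a-g_{a'}\rangle>0$. We also have
$$\langle e_{a'}-e_a,\,g_a-g_{a'}\rangle=\big(\langle v_{a'},g_a\rangle-\min g_a\big)+\big(\langle v_a,g_{a'}\rangle-\min g_{a'}\big)\ge0 .$$
Consequently, for every $\tau>0$, the translates $D_a-\tau e_a$ are disjoint. Adding their Gaussian measures gives
$$\sum_a\int_{D_a}\exp\big(\tau\langle z,e_a\rangle-\tfrac12\tau^2\|e_a\|^2\big)\,d\gamma(z)\le1. \tag{10}$$

For $\mathcal P_{\rm pos}$, take $\tau=1$. By (9), the exponent is at least $1/(2s^2)$ on $B$. Hence $\gamma(B)\le e^{-1/(2s^2)}\le1-p$.

For $\mathcal P_{\rm range}$, each $\|e_a\|$ lies in $(2^{-j-1},2^{-j}]$ for some integer $0\le j<j_s$. For these entries and $\tau=2^j\mu$, the exponent on $B\cap D_a$ is at least $3\mu^2/8$. Applying (10) once for each $j$ gives $\gamma(B)\le j_se^{-3\mu^2/8}=1/4$. Reversing signs gives the same bound for upper cuts.

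Finally, the score is convex in $(g,b)$. So the first entry of a derivation that attains the highest score is not a convex combination of earlier entries. Thus, with $\gamma$-probability at least $p$, an initial pair attains it.

Choose a countable dense subset of $\mathcal E_c$ and an increasing sequence of derivations that exhausts it. The corresponding events decrease, and their intersection is $\bigcup_iA_i$. This proves statement 1. $\square$

**Proof of Theorem 3.** We use the following observation several times. If convex $L$-Lipschitz functions $P_k$ converge pointwise to $P$, and $\theta^{(k)}\to\theta$, then
$$\delta_P(\theta)\le\liminf_k\delta_{P_k}(\theta^{(k)}). \tag{11}$$
Indeed, every limit of subgradients of $P_k$ at $\theta^{(k)}$ belongs to $\partial P(\theta)$, and Fatou's lemma applies. The conditions of Lemma 1 also pass to such limits.

*Step 1: a family of admissible penalties.* Fix distinct $\theta_1,\dots,\theta_N\in H$ with $\partial Q(\theta_i)\ne\emptyset$. Put $R=(2s/p)^{1/2}$ and $L=R+\omega$. For $c\in\mathbb R^N$, define
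$$P_c(\beta)=\inf\{b+L\|\Pi\beta-g\|:(g,b)\in\mathcal E_c\}.$$
The second component of each pair is a convex combination of the $c_i$, with coefficients determined by the operations in its derivation. Hence $P_c$ is finite, and $|P_c-P_{c'}|\le\|c-c'\|_\infty$. The function $P_c$ is convex, $L$-Lipschitz and invariant under adding constants.

If $(g,b)\in\mathcal E_c$, then $(\Pi(g\vee t),b)\in\mathcal E_c$ for every real $t$. The map $f\mapsto\Pi(f\vee t)$ is 1-Lipschitz, so $P_c(\beta\vee t)\le P_c(\beta)$. The same holds for $\beta\wedge t$ when upper cuts are allowed. By Lemma 1, $P_c$ belongs to the required class.

*Step 2: for every $c$, the comparison holds at some $\theta_i$.* Let $C_i=A_i\cap\{\|z\|\le R\}$. By Lemma 5 and Markov's inequality, $\sum_i\gamma(C_i)\ge p/2$.

Consider the sets $\frac12C_i+\partial Q(\theta_i)\subset H$. By statement 2 of Lemma 5 and monotonicity of $\partial Q$, those with indices $i\ne j$ are weakly separated by a hyperplane orthogonal to $\theta_i-\theta_j$. Their measures therefore sum to at most one. So some $i$ has $\gamma(C_i)>0$ and
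$$\gamma\big(\tfrac12C_i+\partial Q(\theta_i)\big)\le(2/p)\,\gamma(C_i).$$
For this $i$, Lemma 4 gives
$$\delta_0(C_i)\le\tfrac92\delta_0(\partial Q(\theta_i))+4\log(2/p).$$

If $r\in C_i+w_i$, then $\|r\|\le L$. Statement 3 of Lemma 5 then gives $P_c(\beta)\ge c_i+\langle r,\beta-\theta_i\rangle$ for all $\beta$. Hence $P_c(\theta_i)=c_i$ and $C_i+w_i\subset\partial P_c(\theta_i)$.

Using $(x+y)^2\le\frac{10}9x^2+10y^2$, we obtain
$$\delta_{P_c}(\theta_i)\le1+\tfrac{10}9\delta_0(C_i)+10\omega^2\le5\delta_Q(\theta_i)+5\log(2/p)+10\omega^2 .$$
In both cases $5\log(2/p)+10\omega^2\le\ell_s$. Thus, for every $c$, some $i$ satisfies
$$P_c(\theta_i)=c_i\qquad\text{and}\qquad\delta_{P_c}(\theta_i)\le5\delta_Q(\theta_i)+\ell_s. \tag{12}$$

*Step 3: for some $c$, it holds at every $\theta_i$.* This step is analogous to prescribing the masses of the cells of a power diagram (Aurenhammer et al., 1998).

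Choose $\kappa>NL\max_{i,j}\|\theta_i-\theta_j\|$. For $x$ in the probability simplex of $\mathbb R^N$, put $c(x)=-\kappa x$. Let $X_i$ be the set of $x$ for which $c(x)$ and $i$ satisfy (12). These sets are closed by (11), and they cover the simplex by Step 2.

If $x_i=0$, choose $j$ with $x_j\ge1/N$. Then
$$P_{c(x)}(\theta_i)\le-\kappa/N+L\|\theta_i-\theta_j\|<0=c_i(x),$$
so $x\notin X_i$. Hence every $x$ lies in some $X_i$ with $x_i>0$. The lemma of Knaster et al. (1929) states that closed sets with this property have a common point.

*Step 4: all signals.* Choose a finite or countable family of distinct points $\theta_i\in H$ such that the pairs $(\theta_i,\delta_Q(\theta_i))$ form a dense subset of
$$\{(\theta,\delta_Q(\theta)):\theta\in H,\ \partial Q(\theta)\ne\emptyset\}.$$
Apply Step 3 to the first $N$ points, and subtract a constant so that the resulting penalty vanishes at zero.

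The constant $L$ does not depend on $N$, so a subsequence converges pointwise to a penalty $P$ in the required class. By (11), $P$ satisfies the asserted bound at each $\theta_i$. By (11) again, it does so at every $\theta\in H$. Invariance under adding constants extends the bound to $\mathbb R^s$.

Finally, let $Q$ be positively homogeneous, so that $\delta_Q(k\theta)=\delta_Q(\theta)$ for $k>0$. The functions $P(k\,\cdot)/k$ are $L$-Lipschitz, belong to the same class, and have risk $\delta_P(k\theta)$ at $\theta$. As $k\to\infty$, they converge to a positively homogeneous function. By (11), it satisfies the same bound. $\square$

The theorem also gives a finite-sample oracle inequality, of the form familiar from Bellec (2018).

**Corollary 6.** *Let $P$ be as in Theorem 3. Suppose that $\hat\beta_n\sim N(\mathring\beta,\Sigma)$ with $\Sigma\preceq\tau^2I$, $\tau>0$, and take $\lambda_n=\tau$. Then*
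$$\mathbb E\|\hat\beta_n^*-\mathring\beta\|^2\le\inf_\theta\big\{\|\mathring\beta-\theta\|^2+\tau^2(5\delta_Q(\theta)+\ell_s)\big\}.$$

**Proof of Corollary 6.** Minimize (5) over $r$. The function $\operatorname{dist}^2(\cdot,\tau\partial P(\theta))$ is convex, and $\tau Z$ is distributed as $\hat\beta_n-\mathring\beta$ plus an independent centred Gaussian vector. Jensen's inequality bounds the expected squared distance by $\tau^2\delta_P(\theta)$. $\square$

The same use of Jensen's inequality applies to the histogram of Section 2. Its limiting covariance is at most $\sigma^2I$ whenever $\sigma^2\ge\max_i\mathring\beta_i$. With $\lambda_n=\sigma n^{-1/2}$, the second moment of the limit is then at most $\sigma^2(5\delta_Q(\mathring\beta)+\ell_s)$.

As another illustration, consider a square grid with $s\le n$ cells and $n/s$ Gaussian observations of fixed variance in each cell. Let the signal be sampled from a Hölder function of order $\alpha>0$. Take for $Q$ the convex indicator of the polynomials of degree below $m$ in each variable, so that $\delta_Q\le m^2$ on this space.

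By Corollary 6 and Jackson's approximation theorem, the mean squared error per cell is $O(m^{-2\alpha}+(m^2+\ell_s)/n)$. The choice $m\asymp n^{1/(2\alpha+2)}$ gives the usual rate $n^{-\alpha/(\alpha+1)}$. Thus a convex penalty satisfying (4) can exploit any prescribed order of smoothness.

We now show that neither loss in Theorem 3 can be removed. The bounds are stated for $\mathcal P_{\rm pos}$, so they also hold for $\mathcal P_{\rm range}$.

**Theorem 7.**

*(a) Assume (1) with $\psi=\sigma Z$, $\sigma>0$. Let $\hat\beta_n^*$ be given by (2), with $P\in\mathcal P_{\rm pos}$ and $\lambda_n>0$. Both may depend on $n$ and on the data. If $\mathring\beta=(0,1,\dots,s-1)$, then*
$$\liminf_n n^{2q}\,\mathbb E\|\hat\beta_n^*-\mathring\beta\|^2\ge\frac{\sigma^2\log_2s}{32}.$$
*For each $\varepsilon>0$ there is also a strictly increasing signal, not depending on the estimator, at which this limit inferior is at least $\sigma^2(h_s-\varepsilon)$. At these two signals, every fixed $P\in\mathcal P_{\rm pos}$ has $\delta_P\ge(\log_2s)/32$ and $\delta_P\ge h_s-\varepsilon$, respectively.*

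*(b) Let $s=2k$. There are a penalty $Q\in\mathcal P_{\rm sum}$ and a subspace $S$ such that $\delta_Q=k+1$ on $S$, whereas every $P\in\mathcal P_{\rm pos}$ has $\sup_{\theta\in S}\delta_P(\theta)\ge1.008\,k$.*

**Proof of Theorem 7.** (a) Define the closed convex cone
$$K(\theta)=\{r\in H:\langle r,(t-\theta)_+\rangle\le0\text{ for all }t\}.$$
Lemma 1 gives $\partial P(\theta)\subset K(\theta)$ for every $P\in\mathcal P_{\rm pos}$. In particular, $\delta_P(\theta)\ge\delta(K(\theta))$.

With $x_n,u_n$ as in Lemma 2, we have $x_n-u_n\in K(\mathring\beta+n^{-q}u_n)$, however the penalty was selected. Suppose that the limit inferior is finite. Pass to a subsequence that attains it and along which $(x_n,u_n)$ converges in distribution to $(\psi,u)$.

The graph of $K$ is closed, so $\psi-u\in K(\mathring\beta)$ almost surely. By Fatou's lemma, the limit inferior is at least $\sigma^2\delta(K(\mathring\beta))$. It remains to bound this quantity.

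For the linear signal and $m=1,2,4,\dots\le s$, let $v_m$ be the unit vector proportional to $(m-\mathring\beta)_+$. Before normalization, its squared norm is at least $m^3/3$. For $m<m'$, the inner product before normalization is at most $m^2m'$. Hence $\langle v_m,v_{m'}\rangle\le3\sqrt{m/m'}$, and the Gram matrix has norm at most $1+6/(\sqrt2-1)<16$.

For $r\in K(\mathring\beta)$, it follows that
$$\sum_m\langle Z,v_m\rangle_+^2\le\sum_m\langle Z-r,v_m\rangle^2\le16\|Z-r\|^2.$$
There are at least $\log_2s$ terms on the left, each with mean $1/2$. This proves the first bound.

For the second bound, take $\mathring\beta_i=a^i$ and let $a\to\infty$. With $t=a^{m+1}$, the vector $(t-\mathring\beta)_+/t$ converges to the indicator of $\{1,\dots,m\}$. So every limit of points of $K(\mathring\beta)$ belongs to
$$K_\infty=\{r\in H:r_1+\dots+r_m\le0\text{ for all }m\}.$$
This is the polar of the cone of nonincreasing vectors. Therefore $\delta(K_\infty)$ is the mean squared norm of the projection of $Z$ onto that monotone cone, which equals $h_s$ (Amelunxen et al., 2014). Fatou's lemma gives $\delta(K(\mathring\beta))\ge h_s-\varepsilon$ for large $a$.

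(b) Let $S=\{(x,-x):x\in\mathbb R^k\}$. Let $Q$ be the convex indicator of the span of $S$ and the constant vectors. Then $\delta_Q=k+1$ on $S$.

We may assume that $\delta_P$ is bounded on $S$, so that $P$ is finite there. Let $\rho$ be the Lipschitz constant of $P|_S$. Wherever $P|_S$ is differentiable, all subgradients of $P$ project onto its gradient. Hence
$$\sup_S\delta_P\ge k+\rho^2 .$$
This proves the claim if $\rho\ge0.09\sqrt k$.

Otherwise, let $r=(r^{(1)},r^{(2)})\in\partial P(0)$. For $f\in S$,
$$\langle r,f_+\rangle\le P(f_+)-P(0)\le P(f)-P(0)\le\rho\|f\|.$$
Taking $f=\pm(x,-x)$ with $x\ge0$ gives $\|r^{(1)}_+\|\le\sqrt2\rho$ and $\|r^{(2)}_+\|\le\sqrt2\rho$.

Use the orthonormal coordinates $r'=(r^{(1)}-r^{(2)})/\sqrt2$ and $r''=(r^{(1)}+r^{(2)})/\sqrt2$. Then $\|r'\|\le\rho$ and $\|r''_+\|\le2\rho$. So the 1-Lipschitz function $r\mapsto\|(r',r''_+)\|$ is at most $\sqrt5\rho$ on $\partial P(0)$. Its mean square at $Z$ is $3k/2$. Consequently,
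$$\sqrt{\delta_P(0)}\ge\sqrt{3k/2}-\sqrt5\rho>1.02\sqrt k. \qquad\square$$

Part (a) and Theorem 3 settle the first example of Section 2. To summarize the general case, define the additive cost of a class $\mathcal P$ by
$$\Delta(\mathcal P)=\sup_{Q\in\mathcal P_{\rm sum}}\ \inf_{P\in\mathcal P}\ \sup_{\theta:\ \delta_Q(\theta)<\infty}\big\{\delta_P(\theta)-5\delta_Q(\theta)\big\}.$$
The convex indicator of the line $\mathring\beta+\mathbb R\mathbf 1$ has risk one at $\mathring\beta$. Therefore
$$h_s-5\le\Delta(\mathcal P_{\rm pos})\le10\log s+21,\qquad h_s-5\le\Delta(\mathcal P_{\rm range})=O(\log s\log\log s).$$
By part (b), if the factor $5$ is replaced by any constant below $1.008$, both costs grow linearly along even $s$.

## 4 Conclusions

The redundancy of the sum and range constraints, established by Pastukhov (2025) for the nearly-isotonic fused lasso, is compatible with nearly the full accuracy of sum-preserving convex penalization. For a standard Gaussian limit, preserving nonnegativity as well as the sum costs a constant factor and an additive term of exact order $\log s$.

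For both ends of the range, our upper and lower bounds differ by a factor $\log\log s$, and we have not closed this gap. The best multiplicative constant lies between $1.008$ and $5$. Two further problems are to find such penalties with efficiently computable proximal maps, and to obtain the pointwise comparison for an arbitrary limiting covariance.

## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014) Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3, 224–294.

Aurenhammer, F., Hoffmann, F. and Aronov, B. (1998) Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 61–76.

Bach, F. (2013) Learning with submodular functions: a convex optimization perspective. *Foundations and Trends in Machine Learning*, 6, 145–373.

Bellec, P. C. (2018) Sharp oracle inequalities for least squares estimators in shape restricted regression. *Annals of Statistics*, 46, 745–780.

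Brenier, Y. (1991) Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44, 375–417.

Brézis, H. (1973) *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Burger, M., Korolev, Y., Parisotto, S. and Schönlieb, C.-B. (2019) Total variation regularisation with spatially variable Lipschitz constraints. arXiv:1912.02768.

Caffarelli, L. A. (2000) Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214, 547–563.

Chatterjee, S. and Ghoshal, D. (2026) Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287.

Cordero-Erausquin, D. (2002) Some applications of mass transport to Gaussian-type inequalities. *Archive for Rational Mechanics and Analysis*, 161, 257–269.

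Golowich, N., Rakhlin, A. and Shamir, O. (2018) Size-independent sample complexity of neural networks. *Conference on Learning Theory*. arXiv:1712.06541.

Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929) Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae*, 14, 132–137.

Knight, K. and Fu, W. (2000) Asymptotics for lasso-type estimators. *Annals of Statistics*, 28, 1356–1378.

Korovkin, P. P. (1960) *Linear Operators and Approximation Theory*. Hindustan Publishing.

McCann, R. J. (1997) A convexity principle for interacting gases. *Advances in Mathematics*, 128, 153–179.

Oymak, S. and Hassibi, B. (2016) Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 16, 965–1029.

Pastukhov, V. (2024) Fused lasso nearly-isotonic signal approximation in general dimensions. *Statistics and Computing*, 34, 120.

Pastukhov, V. (2025) Asymptotic distribution of constrained nearly-isotonic graph fused lasso. arXiv:2511.14354.

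Rudin, L. I., Osher, S. and Fatemi, E. (1992) Nonlinear total variation based noise removal algorithms. *Physica D*, 60, 259–268.

Talagrand, M. (1996) Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 587–600.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J. and Knight, K. (2005) Sparsity and smoothness via the fused lasso. *Journal of the Royal Statistical Society B*, 67, 91–108.

Tibshirani, R. J., Hoefling, H. and Tibshirani, R. (2011) Nearly-isotonic regression. *Technometrics*, 53, 54–61.

Traonmilin, Y., Gribonval, R. and Vaiter, S. (2024) A theory of optimal convex regularization for low-dimensional recovery. *Information and Inference*, 13. arXiv:2112.03540.

Üstünel, A. S. and Zakai, M. (2000) *Transformation of Measure on Wiener Space*. Springer.
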